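# Learning Higher-Order Markov Random Fields over Large Alphabets using Cylinder Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic problem in learning theory is to recover the graph of a Markov random field from samples. The dependence of its sample complexity on the number of variables is well understood, but its dependence on the alphabet size $k$ is not. We consider bounded-degree models with bounded, otherwise arbitrary, interactions of order $t$, and we measure the strength of an edge in mean square. One interaction has about $k^t$ parameters, while an isolated interaction can be detected from about $k^{t/2}$ samples. We show that the graph can be recovered from $O(k^{t-1})$ samples, and that this is optimal once the degree bound is at least $2t-1$. The upper bound comes from fitting a conditional likelihood whose parameters are never estimated. The lower bound holds with only $2t$ variables and arbitrarily weak couplings. The optimal procedure takes time exponential in $k^{t-1}$, and a polynomial-time version uses $O(k^{t-2^{1-t}})$ samples.

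## 1 Introduction

The graph of a Markov random field records which variables interact directly. In many applications each variable takes a large number $k$ of values, such as words, products, or finely quantized measurements. An interaction among $t$ variables is then a table with $k^t$ entries, and we may have far fewer samples than one table has entries. The graph itself is a small object, so it is natural to ask how many samples are needed to learn it alone.

Two answers suggest themselves. Methods that estimate the tables need at least order $k^t$ samples. On the other hand, counting coincidences detects a single isolated interaction from order $k^{t/2}$ samples. The difficulty is that two variables may be dependent without being adjacent. To rule out an edge, we must account for the dependence transmitted through all the other tables, none of which we can afford to estimate. We will see that for $t\ge3$ neither answer is correct. The right order is $k^{t-1}$.

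**Past Work.** For binary variables, $O(\log p)$ samples suffice to learn a bounded-degree graph on $p$ vertices [5, 6], and this is necessary [21]. For general alphabets, Hamilton, Koehler and Moitra [15] treat interactions of any order, with a bound that is superpolynomial in $k$. For $t=2$, the algorithm of Klivans and Meka [16] uses $\tilde O(k^5)$ samples, which Wu, Sanghavi and Dimakis [24] improve to $\tilde O(k^4)$. Vuffray, Misra and Lokhov [23] obtain bounds polynomial in $k$ for every order, and point out that the information-theoretic limits for general discrete models are unknown. The last three methods estimate the interactions, so their guarantees do not go below $k^t$. Canonne, Diakonikolas, Kane and Stewart [7] test conditional independence without estimating the distribution. Their cost is polynomial in the size of the conditioning alphabet, which here gives an exponent of $k$ that grows with the degree. The rate $k^{t/2}$ for an isolated interaction is that of uniformity testing [18].

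Our proofs use several existing ideas. Cylinder norms and counting lemmas come from communication complexity and regularity theory [2, 11, 12]. Replacing a sparse measure by a bounded function that is close in such a norm is the dense model method [10, 13]. We work with the pseudolikelihood [4], parametrized relative to the marginals as in iterative scaling [9]. A related phenomenon is that scaling factors in entropic optimal transport can be estimated much faster than the marginals [19]. Bounding and centering the parameters to give a logistic loss curvature is standard; see, for example, [17]. We also use the neighborhood search of [6] and an $\ell_2$ statistic of the kind analyzed in [8]. The lower bound combines moment matching [22] with a sparsity argument resembling those for the top homology of random complexes [1].

**Our contributions.** We determine the dependence on the alphabet size for every interaction order, with no low-rank, smoothness, or incoherence [20] assumption. The upper bound rests on the observation that, in suitable coordinates, the gradient of the pseudolikelihood depends on the tables only through a weak norm. In this norm they can be learned from $k^{t-1}$ samples. For the lower bound, we construct interactions of order $t$ that imitate a direct edge exactly, outside an event that is unlikely until the sample size reaches order $k^{t-1}$.

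Section 2 describes the model and Section 3 the procedure. The results are stated in Section 4 and proved in Section 5.

**Notation.** We write $[k]=\{1,\dots,k\}$. An integral over coordinates in $[k]$ is a uniform average. Densities, inner products and $\|\cdot\|_2$ refer to the uniform probability measure. For a tuple of functions, $\|D\|_2^2=\sum_e\|D_e\|_2^2$. The empirical density of $Y^1,\dots,Y^n\in[k]^t$ is $(k^t/n)\sum_s\mathbf 1_{Y^s}$.

Every function $H$ on a product of copies of $[k]$ is uniquely an orthogonal sum of *components*. The component indexed by a set $U$ of coordinates depends only on $x_U$ and averages to zero over each coordinate in $U$. Its sup norm is at most $2^{|U|}\|H\|_\infty$.

The positive constants $c,C$ may change from line to line. They depend only on the parameters $t,\Delta,\lambda$ introduced next.

## 2 Problem Statement and Model

### 2.1 Data and Observation Model

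Let $p,k,t\ge2$. We observe $N$ independent samples of $X\in[k]^p$ with density
$$
f(x)\propto\exp\Big(\sum_{1\le |I|\le t}W_I(x_I)\Big),
$$
where the $W_I$ are the components of $\log f$. The *strength* of a pair $i\ne j$ is
$$
\eta_{ij}=\Big(\sum_{I\supseteq\{i,j\}}\|W_I\|_2^2\Big)^{1/2}.
$$
The graph joins $i$ and $j$ when $\eta_{ij}>0$, and $\partial i$ is the set of neighbors of $i$. For $\lambda>0$ and $0<\eta\le1$, let $\mathcal M(p,k,t,\Delta,\lambda,\eta)$ be the class of models satisfying
$$
|\partial i|\le\Delta,\qquad \sum_{I\ni i}\|W_I\|_\infty\le\lambda,\qquad \eta_{ij}\ge\eta\quad\text{for all } i \text{ and all } j\in\partial i .
$$
The learner knows these parameters and must output the graph.

The conditional density of one variable given any set of the others lies between $\exp(-2\lambda)$ and $\exp(2\lambda)$. Hence the density $f_U$ of $X_U$ satisfies
$$
|\log f_U|\le2\lambda|U|. \tag{1}
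$$

**Discussion of assumptions.** The bound $\lambda$ is a width condition of the usual kind. The strength $\eta_{ij}$ is the root mean square of the part of $\log f$ that depends jointly on $x_i$ and $x_j$. It is also common to require only that a single entry of an interaction be large [16, 24]. That requirement is weaker, and under it an edge may be confined to an event of probability $O(k^{-t})$. Order $k^t$ samples are then needed just to observe the event, as noted in [24] for $t=2$. The mean-square condition describes edges that affect a non-negligible fraction of the data.

## 3 Estimation Procedure

A *cylinder product* on $[k]^t$ is a function $u=\prod_{l=1}^t u_l$, where $|u_l|\le1$ and $u_l$ does not depend on coordinate $l$. For $R:[k]^t\to\mathbb R$, define
$$
\|R\|_{\rm cyl}=\max_{l\in[t]}\ \sup_u\Big\|\int Ru\,dy_l\Big\|_2,
\qquad
\|R\|_{\rm box}^{2^t}=\iint\prod_{\omega\in\{0,1\}^t}R(y_1^{\omega_1},\dots,y_t^{\omega_t})\,dy^0dy^1 ,
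$$
where the supremum is over cylinder products. The procedure has two versions, which differ in the choice of a norm $\|\cdot\|_*$ and a number $M$:
$$
(\|\cdot\|_*,M)=(\|\cdot\|_{\rm cyl},\ k^{t-1})\qquad\text{or}\qquad(\|\cdot\|_*,M)=(\|\cdot\|_{\rm box},\ k^{t-2^{1-t}}). \tag{2}
$$

Append to each sample $t-1$ independent uniform dummy variables. Fix a vertex $i$ and put $A=X_i$. A *candidate* $S$ consists of the dummies and at most $\Delta$ variables other than $i$. An *extension* $T$ consists of $S$ and at most $\Delta$ further variables other than $i$. We construct a test for each pair $(S,T)$.

Let $\mathcal E(S)$ be the family of $(t-1)$-subsets of $S$, and let $P_e$ be the density of $(A,X_e)$. For positive tables $F=(F_e)_{e\in\mathcal E(S)}$ and any $e'\in\mathcal E(T)$, set
$$
Z_F(x)=\int\prod_{e\in\mathcal E(S)}F_e(a,x_e)\,da,\qquad
\mathsf C_{e'}[F](a,x_{e'})=\int\frac{f_T(x)}{Z_F(x)}\prod_{e\in\mathcal E(S)\setminus\{e'\}}F_e(a,x_e)\,dx_{T\setminus e'} .
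$$
Let $B=4^t(2t+1)\lambda$, and let $\mathcal K$ be the cube of tuples $K=(K_e)_{e\in\mathcal E(S)}$ with $\|K_e\|_\infty\le B$. For $K\in\mathcal K$ define
$$
G_e(K)=P_e\exp(K_e),\qquad q_K(a\mid x)=\frac{\prod_eG_e(K)(a,x_e)}{Z_{G(K)}(x)},\qquad \mathcal L(K)=-\mathbb E\log q_K(A\mid X_S).
$$
By (1), the entries of $G(K)$ lie in $[1/b,b]$, where $b=\exp(B+2t\lambda)$.

The learner knows $K$ but not $P_e$, so it cannot evaluate $q_K$. It can nevertheless minimize $\mathcal L$. We will show that the gradient in a suitable inner product is
$$
g_e(K)=\exp(K_e)\,\mathsf C_e[G(K)]-1,\qquad e\in\mathcal E(S), \tag{3}
$$
and that this quantity can be estimated.

Different tuples can describe the same conditional density, so we also need a centering map. For a tuple $D$ and $U\subseteq S$ with $|U|\le t-1$, let $D^{[U]}$ be the component of $\sum_eD_e(a,x_e)$ indexed by $a$ and $x_U$. Let $n_U$ be the number of $e\in\mathcal E(S)$ that contain $U$. Define
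$$
(\Pi D)_e=\sum_{U\subseteq e}D^{[U]}/n_U .
$$

The procedure uses constants $\alpha,J,c_0,c_1$, which are chosen in the proof. Put $\varepsilon=c_1\eta$.

**Step 1: estimating $\mathsf C[G(K)]$ at accuracy $\tau\le1$.** Take two fresh batches of $n=\lceil M/\tau^2\rceil$ samples. From the first, form the empirical densities $\hat P_e$. For each $e\in\mathcal E(S)$, choose $F_e$ with entries in $[1/b,b]$ that minimizes
$$
\|F_e-\exp(K_e)\hat P_e\|_*
$$
to within $\tau$. From the second batch compute, for each $e'\in\mathcal E(T)$,
$$
\hat{\mathsf C}_{e'}(a,z)=\frac{k^{t-1}}n\sum_{s=1}^n\frac{\mathbf 1\{X^s_{e'}=z\}}{Z_F(X^s)}\prod_{e\in\mathcal E(S)\setminus\{e'\}}F_e(a,X_e^s).
$$
Set $\hat g_e=\exp(K_e)\hat{\mathsf C}_e-1$ for $e\in\mathcal E(S)$.

**Step 2: descent.** Start from $K=0$. In epoch $r=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, perform $J$ updates $K\leftarrow\operatorname{clip}(K-\alpha\hat g)$. Each update calls Step 1 at accuracy $2^{-r}$, and clip truncates every entry to $[-B,B]$. End the epoch with $K\leftarrow\operatorname{clip}(\Pi K)$.

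**Step 3: testing the fit.** Call Step 1 at the final $K$ with accuracy $\varepsilon$. Form empirical densities $\hat P'_e,\hat P''_e$ from two further batches of size $\lceil M/\varepsilon^2\rceil$. Accept $(S,T)$ if
$$
\Xi:=\sum_{e\in\mathcal E(S)}\|\hat g_e\|_2^2+\sum_{e\in\mathcal E(T)\setminus\mathcal E(S)}\langle\hat P'_e-\hat{\mathsf C}_e,\ \hat P''_e-\hat{\mathsf C}_e\rangle\ \le\ \frac{c_0^2\eta^2}8 .
$$

**Step 4: selecting neighborhoods.** For a target failure probability $\delta$, repeat each test on $C\log(p/\delta)$ independent blocks of data and take the majority decision. All triples $(i,S,T)$ use the same blocks. For each $i$, output a smallest candidate that is accepted against every extension, with the dummies removed.

## 4 Main Results

Our first result shows that the graph can be learned from fewer samples than one interaction has parameters.

**Theorem 1.** *Let $\delta\in(0,1)$. For every model in $\mathcal M(p,k,t,\Delta,\lambda,\eta)$, the procedure recovers the graph with probability at least $1-\delta$.*

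*(a) With the cylinder norm, it uses at most*
$$
C\,\frac{k^{t-1}\log(p/\delta)}{\eta^2}
$$
*samples.*

*(b) With the box norm, it uses at most $Ck^{t-2^{1-t}}\eta^{-2}\log(p/\delta)$ samples. For fixed $t,\Delta,\lambda$, its running time is polynomial in $p$, $k$, $1/\eta$ and $\log(1/\delta)$.*

Our second result shows that the power of $k$ in part (a) cannot be lowered.

**Theorem 2.** *For every $t\ge2$ and $\lambda>0$ there are $\eta_0,c>0$, depending only on $t$ and $\lambda$, with the following property. Let $k\ge2$, $p\ge2t$, $\Delta\ge2t-1$ and $\eta\le\eta_0$. If $N\le ck^{t-1}$, then every estimator of the graph errs with probability at least $0.45$ on some model in $\mathcal M(p,k,t,\Delta,\lambda,\eta)$.*

With the other parameters fixed in this range, the sample complexity is therefore $\Theta(k^{t-1})$, with no logarithmic gap in $k$. The lower bound holds even when the status of all pairs but one is known. For $t\ge3$, deciding whether a dependence is direct thus costs polynomially more than detecting an isolated interaction. For example, at $t=3$, detection takes order $k^{3/2}$ samples, graph recovery takes order $k^2$, and each table has $k^3$ entries.

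## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

We use three lemmas. The first says that $\mathsf C$ is Lipschitz in the cylinder norm.

**Lemma 1.** *If $F$ and $G$ have entries in $[1/b,b]$, then for every $e'\in\mathcal E(T)$,*
$$
\|\mathsf C_{e'}[F]-\mathsf C_{e'}[G]\|_2\le C\sum_{e\in\mathcal E(S)}\|F_e-G_e\|_{\rm cyl}.
$$

The second says that an empirical density is accurate in this norm even when most of its entries are zero.

**Lemma 2.** *For either choice in (2), $\|\cdot\|_{\rm cyl}\le\|\cdot\|_*$. Let $P\le\exp(2t\lambda)$ be a density on $[k]^t$, and let $h$ be a fixed function with $|h|\le1$. The empirical density $\hat P$ of $n\ge M$ samples from $P$ satisfies*
$$
\mathbb E\|h(\hat P-P)\|_*\le C\sqrt{M/n}.
$$

Consider a call to Step 1, and condition on all earlier data. Since $G_e(K)$ is feasible,
$$
\|F_e-G_e(K)\|_*\le2\|\exp(K_e)(\hat P_e-P_e)\|_*+\tau .
$$
Given $F$, each entry of $\hat{\mathsf C}_{e'}$ is unbiased for the corresponding entry of $\mathsf C_{e'}[F]$. By (1), its variance is at most $Ck^{t-1}/n\le C\tau^2$. Lemmas 1 and 2 now give
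$$
\mathbb E\|\hat{\mathsf C}_{e'}-\mathsf C_{e'}[G(K)]\|_2\le C\tau,\qquad \mathbb E\|\hat g-g(K)\|_2\le C\tau. \tag{4}
$$
These bounds hold whether or not $S$ contains $\partial i$.

Define the residual $\rho(K)\ge0$ by
$$
\rho(K)^2=\sum_{e\in\mathcal E(S)}\|g_e(K)\|_2^2+\sum_{e\in\mathcal E(T)\setminus\mathcal E(S)}\|P_e-\mathsf C_e[G(K)]\|_2^2 .
$$
The third lemma shows that it separates correct candidates from incorrect ones.

**Lemma 3.** *There are $\alpha,J,c_0$, depending only on $t,\Delta,\lambda$, such that the following hold.*

*(i) If $\partial i\subseteq S$, the output of Step 2 satisfies $\mathbb E\rho(K)\le C\varepsilon$.*

*(ii) If $\partial i\subseteq T$ but $\partial i\not\subseteq S$, then $\rho(K)\ge c_0\eta$ for every $K\in\mathcal K$.*

Let $\tilde\rho$ be defined like $\rho(K)$, with the estimates $\hat g$ and $\hat{\mathsf C}$ of Step 3 substituted. By (4), $\mathbb E|\tilde\rho-\rho(K)|\le C\varepsilon$. Given these estimates, $\Xi$ has mean $\tilde\rho^2$.

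To bound its variance, let $\zeta=\hat P'_e-P_e$, and let $n=\lceil M/\varepsilon^2\rceil$. For every fixed $h$,
$$
\operatorname{Var}\langle h,\zeta\rangle\le C\|h\|_2^2/n,\qquad \mathbb E\|\zeta\|_2^2\le k^t/n .
$$
The same holds for the independent batch $\hat P''_e$. Expanding the inner products in $\Xi$ and using $M\ge k^{t/2}$, we find that its conditional variance is at most
$$
C\Big(\frac{\tilde\rho^2}n+\frac{k^t}{n^2}\Big)\le C(\tilde\rho^2\varepsilon^2+\varepsilon^4).
$$
By the inequalities of Markov and Chebyshev, with probability at least $3/4$ we have
$$
|\tilde\rho-\rho(K)|\le C\varepsilon,\qquad|\Xi-\tilde\rho^2|\le\tilde\rho^2/2+C\varepsilon^2,
$$
and, in case (i), also $\rho(K)\le C\varepsilon$. If $c_1$ is small enough, the test then accepts in case (i) and rejects in case (ii).

There are at most $p^{2\Delta+1}$ triples $(i,S,T)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the majority decision is correct for every triple in either case. A candidate containing $\partial i$ is then accepted against all extensions. Any other candidate is rejected against $T=S\cup\partial i$. Hence Step 4 returns $\partial i$ for every $i$.

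One test uses at most $C\sum_{r\le\lceil\log_2(1/\varepsilon)\rceil}M4^r\le CM/\eta^2$ samples, which gives both sample bounds. In version (b), the minimization in Step 1 is a convex program over a cube of dimension $k^t$. Its objective and subgradients are computable with $k^{O(t)}$ operations, so the ellipsoid method solves it to accuracy $\tau$ in polynomial time. All other steps take polynomial time. ∎

### 5.2 Proof of Lemma 1

By changing one table at a time, we may assume that $F$ and $G$ differ only at $e$. Put $R=F_e-G_e$.

Fix $x_{T\setminus e}$, and regard all functions as functions of the $t$ variables $(a,x_e)$. Every $e''\in\mathcal E(S)$ other than $e$ omits a coordinate of $e$, so $F_{e''}$ does not depend on that coordinate. The bounded function $f_T/Z_G$ does not depend on $a$. Hence the product of any subfamily of these functions is $C$ times a cylinder product.

The difference $Z_F-Z_G$ is the integral over $a$ of $R$ times such a product. Its $L_2$ norm in $x_e$ is therefore at most $C\|R\|_{\rm cyl}$. Averaging over $x_{T\setminus e}$ gives
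$$
\|Z_F-Z_G\|_2\le C\|R\|_{\rm cyl}.
$$
Both normalizers are at least $c$. By Jensen's inequality, replacing $Z_F$ by $Z_G$ in the definition of $\mathsf C_{e'}[F]$ changes it by at most $C\|R\|_{\rm cyl}$ in $L_2$. If $e=e'$, the proof is complete.

Otherwise the remaining difference is
$$
\int R(a,x_e)\,\frac{f_T(x)}{Z_G(x)}\prod_{e''\in\mathcal E(S)\setminus\{e,e'\}}F_{e''}(a,x_{e''})\,dx_{T\setminus e'} .
$$
Choose $l\in e\setminus e'$ and integrate over $x_l$ first. For each fixed $x_{T\setminus e}$, the result has $L_2$ norm at most $C\|R\|_{\rm cyl}$ in $(a,x_{e\setminus\{l\}})$. The remaining integrations do not increase the $L_2$ norm. ∎

### 5.3 Proof of Lemma 2

*Comparison of the norms.* By symmetry, take $l=t$ in the definition of the cylinder norm. The factor $u_t$ can be dropped. Write $R_z=R(\cdot,z)$. Expand the square, and apply Lemma 7 of Section 5.9 in the first $t-1$ coordinates. This gives
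$$
\Big\|\int Ru\,dy_t\Big\|_2^2\le\iint\|R_zR_{z'}\|_{\rm box}\,dz\,dz'\le\Big(\iint\|R_zR_{z'}\|_{\rm box}^{2^{t-1}}dz\,dz'\Big)^{2^{1-t}}=\|R\|_{\rm box}^2 .
$$

For the expectation bounds, symmetrization reduces the problem to bounding $\mathbb E\|R\|_*$, where
$$
R=\frac{k^t}n\sum_{s=1}^n\epsilon_sh(Y^s)\mathbf 1_{Y^s}
$$
and the $\epsilon_s$ are independent uniform signs. Put $\Gamma=\exp(2t\lambda)$.

*The cylinder norm.* Here $M=k^{t-1}$. Fix $l$, and partition $[k]^t$ into the $M$ lines in direction $l$. For a line $z$, let $n_z$ be the number of samples on it, and let $V_z(u)$ be the sum of $\epsilon_sh(Y^s)u(Y^s)$ over those samples. Then
$$
\Big\|\int Ru\,dy_l\Big\|_2^2=\frac M{n^2}\sum_zV_z(u)^2. \tag{5}
$$
This is convex in each factor of $u$. We may therefore restrict to factors with values $\pm1$, leaving at most $2^{tM}$ choices of $u$.

Let $m=\lceil\Gamma n/M\rceil\le2\Gamma n/M$, and let $V'_z(u)$ retain only the first $m$ samples on $z$. Since $\mathbb En_z\le m$, we have for every $u$
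$$
|V_z(u)-V'_z(u)|\le|n_z-\mathbb En_z|.
$$
The right side has second moment at most $m$.

Given the samples, the $V'_z(u)$ are independent over $z$ and sub-Gaussian with variance proxy $m$. Thus $\mathbb E\exp(V'_z(u)^2/4m)\le\sqrt2$, and Jensen's inequality gives
$$
\mathbb E\max_u\sum_zV'_z(u)^2\le4m\log\big(2^{tM}2^{M/2}\big).
$$
The expected supremum of (5) is consequently at most $CM^2m/n^2\le CM/n$. Summing over $l$ proves the bound.

*The box norm.* Put $\kappa=n/k^t$. Suppose that $y^0$ and $y^1$ agree in exactly $j$ coordinates. The fraction of such pairs is at most $Ck^{-j}$. The corresponding box has $2^{t-j}$ distinct corners, each occurring $2^j$ times in the product that defines the norm.

Given the samples, the entries of $R$ are independent and symmetric. Boxes with $j=0$ therefore contribute zero in expectation. For $j\ge1$, let $n_y$ count the samples at a corner $y$. Khintchine's inequality bounds the conditional expectation of the product by
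$$
C\kappa^{-2^t}\prod_yn_y^{2^{j-1}},
$$
where $y$ ranges over the distinct corners. A joint factorial moment of these multinomial counts, of total order $d$, is at most $(\Gamma\kappa)^d$. Expanding the powers in falling factorials produces total orders between $2^{t-j}$ and $2^{t-1}$. Hence
$$
\mathbb E\|R\|_{\rm box}^{2^t}\le C\sum_{j=1}^tk^{-j}\Big(\kappa^{-2^t(1-2^{-j})}+\kappa^{-2^{t-1}}\Big).
$$
Now $\kappa^{-1}=(M/n)k^{2^{1-t}}$, $M/n\le1$, and $2(1-2^{-j})\le j$. Each summand is therefore at most $2(M/n)^{2^{t-1}}$. Taking the $2^t$-th root completes the proof. ∎

### 5.4 Proof of Lemma 3

For a tuple $D$, define
$$
v(D)^2=\int\operatorname{Var}_a\Big(\sum_eD_e(a,x_e)\Big)dx=\sum_U\|D^{[U]}\|_2^2 ,
$$
where the variance is under the uniform measure. The functions $\sum_e(\Pi D)_e$ and $\sum_eD_e$ differ by a function of $x$ alone. Thus $\Pi^2=\Pi$, and applying $\Pi$ does not change the conditional density described by a tuple. Orthogonality of the components and their sup norm bound give
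$$
\|\Pi D\|_2\le v(D)\le C\|D\|_2,\qquad\max_e\|(\Pi D)_e\|_\infty\le4^t\max_e\|D_e\|_\infty. \tag{6}
$$

Draw $A'$ from $q_K(\cdot\mid X_S)$, and let $Q_e$ be the density of $(A',X_e)$. Then
$$
Q_e-P_e=
\begin{cases}
P_e\,g_e(K),&e\in\mathcal E(S),\\
\mathsf C_e[G(K)]-P_e,&e\in\mathcal E(T)\setminus\mathcal E(S).
\end{cases}
$$
By (1), $\rho(K)$ is within constant factors of $\|Q-P\|_2$, where the tuple is indexed by $\mathcal E(T)$. Let $\pi(a\mid x)$ be the true conditional density of $A$ given all other variables.

*Proof of (i).* Assign each nonzero $W_I$ with $i\in I$ to a member of $\mathcal E(S)$ that contains $I\setminus\{i\}$. This gives a tuple $H$ with
$$
\sum_eH_e=\sum_{I\ni i}W_I,\qquad\|H_e\|_\infty\le\lambda .
$$
Put $K^*=\Pi(H-\log P)$. By (1) and (6), $K^*\in\mathcal K$. Moreover $q_{K^*}=\pi$, so $K^*$ is an unconstrained minimizer of $\mathcal L$.

The derivative of $\mathcal L$ in a direction $D$ is $\sum_e\langle Q_e-P_e,D_e\rangle$. Hence (3) is its gradient for the inner product
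$$
\langle D,D'\rangle_P=\sum_e\int P_eD_eD'_e .
$$
The associated norm is equivalent to $\|\cdot\|_2$ by (1). Although this inner product is unknown to the learner, it is diagonal, so the projection onto $\mathcal K$ is exactly clip.

The second derivative of $\mathcal L$ in direction $D$ is
$$
\mathbb E\operatorname{Var}_{a\sim q_K(\cdot\mid X_S)}\Big(\sum_eD_e(a,X_e)\Big).
$$
On $\mathcal K$, both $q_K$ and $f_S$ lie between $c$ and $C$. The second derivative therefore lies between $c\,v(D)^2$ and $\|D\|_P^2/\alpha$, for a suitable constant $\alpha$.

The exact update $\Psi(K)=\operatorname{clip}(K-\alpha g(K))$ is thus nonexpansive on $\mathcal K$ in $\|\cdot\|_P$. By (6), the lower curvature bound and Lemma 8 of Section 5.9,
$$
\|\Pi(\Psi^J(K)-K^*)\|_2^2\le C\big(\mathcal L(\Psi^J(K))-\mathcal L(K^*)\big)\le\frac CJ\|K-K^*\|_2^2 .
$$
Choose $J$ so that $C/J\le1/16$.

By nonexpansiveness and (4), the $J$ noisy updates in epoch $r$ end within expected distance $CJ2^{-r}$ of the $J$ exact updates from the same starting point. We also have $\Pi K^*=K^*$, and clipping cannot increase the distance to $K^*$. The iterate $K^{(r)}$ at the end of epoch $r$ therefore satisfies
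$$
\mathbb E\|K^{(r)}-K^*\|_2\le\tfrac14\mathbb E\|K^{(r-1)}-K^*\|_2+C2^{-r}.
$$
It follows that the final iterate has $\mathbb E\|K-K^*\|_2\le C\varepsilon$.

Finally, with $d=\sum_e(K_e-K^*_e)$, boundedness gives $|q_K-q_{K^*}|\le C(|d|+\int|d|\,da)$. Hence $\|Q-P\|_2\le C\|K-K^*\|_2$, which proves (i).

*Proof of (ii).* Since $\partial i\subseteq T$, there is a tuple $D$ indexed by $\mathcal E(T)$ such that $\log\pi-\log q_K$ equals $\sum_eD_e$ plus a function of $x$. Applying the centering map for $T$, we may assume that $\|D\|_2\le v(D)$.

Choose $j\in\partial i\setminus S$. The function $q_K$ does not depend on $x_j$. The components of $\log\pi-\log q_K$ that involve both $a$ and $x_j$ are therefore exactly the $W_I$ with $I\supseteq\{i,j\}$. Thus $v(D)\ge\eta_{ij}\ge\eta$.

Since $\pi$, $q_K$ and $f_T$ lie between $c$ and $C$,
$$
c\,v(D)^2\le\mathbb E\int(\pi-q_K)(\log\pi-\log q_K)\,da=\sum_{e\in\mathcal E(T)}\langle P_e-Q_e,D_e\rangle\le C\rho(K)\,v(D).
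$$
Dividing by $v(D)$ gives $\rho(K)\ge c_0\eta$. ∎

### 5.5 Proof of Theorem 2

It suffices to take $p=2t$, since further variables can be made independent and uniform. We construct two priors. Under the first, the graph is complete except for the edge $\{1,2\}$. Under the second, it is complete. All constants in the rest of Section 5 depend only on $t$ and $\lambda$.

*Hidden signs.* Let $\mathcal F$ be the family of $t$-subsets of $[2t]$ that do not contain both $1$ and $2$. Write $e\sim e'$ when $e,e'\in\mathcal F$ and $|e\cap e'|=t-1$. The family $\mathcal F$ is the set of bases of a matroid in which $1$ and $2$ are parallel. By basis exchange, any two members are joined by a $\sim$-path in $\mathcal F$ whose members all contain their intersection.

A *cell of type $e$* is a pair $(e,z)$ with $e\in\mathcal F$ and $z\in[k]^e$. A point $x\in[k]^{2t}$ has the set of cells
$$
\mathcal A(x)=\{(e,x_e):e\in\mathcal F\}.
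$$
Let $\sigma:[k]\to\{\pm1\}$ be as balanced as possible, so that $\operatorname{Var}\sigma\ge8/9$. Fix $e_1,e_2\in\mathcal F$ with $1\in e_1$ and $2\in e_2$. Define $\chi(e_1,z)=\sigma(z_1)$ and $\chi(e_2,z)=\sigma(z_2)$, and let $\chi=1$ on all other cells.

For each unordered pair $e\sim e'$ and each $z\in[k]^{e\cap e'}$, take an independent uniform sign $\epsilon_{e,e'}(z)$. Put
$$
R(e,z)=\chi(e,z)\prod_{e'\sim e}\epsilon_{e,e'}(z_{e\cap e'}).
$$
A set $\mathcal A$ of cells is *even* if each hidden sign occurs an even number of times in the product of $R$ over $\mathcal A$. The expectation of that product is $\chi(\mathcal A):=\prod_{(e,z)\in\mathcal A}\chi(e,z)$ if $\mathcal A$ is even, and zero otherwise. Even sets form a vector space over $\mathbb F_2$ under symmetric difference. Each $\mathcal A(x)$ is even, and
$$
\chi(\mathcal A(x))=\sigma(x_1)\sigma(x_2).
$$
This identity allows the hidden signs to imitate an edge between $1$ and $2$.

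*Sparse data.* Consider samples $x^1,\dots,x^N$. The *excess* of a family of $r$ samples is
$$
\sum_{l=1}^{2t}\big(r-\text{number of distinct values that the family takes in coordinate }l\big).
$$
Join two samples if they agree in at least $t-1$ coordinates. A family of $r\ge2$ samples is *dense* if it is connected and has excess at least $(t-1)r$. The data are *sparse* if they contain no dense family.

**Lemma 4.** *If the samples are independent with density at most $\exp(4t\lambda)$, and $N\le ck^{t-1}$, then they are sparse with probability at least $0.9$.*

Call a cell *occupied* if it belongs to some sample. A *cluster* is a connected component of the samples under the relation of sharing a cell. For $\beta\in\mathbb R^{\mathcal F}$, write $\beta^{\mathcal A}=\prod_{(e,z)\in\mathcal A}\beta_e$.

Let $\mathcal W$ be the set of polynomials $w(\beta)$ with $w(0)=1$, degree at most $t-1$ in each variable, and integer coefficients of absolute value at most $2^{t-1}$. This set is finite and depends only on $t$. Let $\ell(w)$ be the coefficient of $\prod_{e\in\mathcal F}\beta_e$ in the Taylor series of $\log w$ at zero.

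**Lemma 5.** *For sparse data, every cluster $\mathcal C$ has at most $t-1$ members. Moreover, there are polynomials $w_{\mathcal C}\in\mathcal W$ such that*
$$
\sum_{\mathcal A}\chi(\mathcal A)\beta^{\mathcal A}=\prod_{\mathcal C}w_{\mathcal C}(\beta),\qquad
\ell(w_{\mathcal C})=\sum_{s\in\mathcal C}\sigma(x^s_1)\sigma(x^s_2),
$$
*where the first sum is over all even sets of occupied cells.*

The next lemma matches all these polynomials simultaneously and exactly.

**Lemma 6.** *For any $\beta_0,\theta>0$, there are $d\le|\mathcal W|$, $\gamma\in(0,\theta]$, and vectors $\beta^{0,m},\beta^{1,m}\in(-\beta_0,\beta_0)^{\mathcal F}$ for $m\in[d]$, such that*
$$
\prod_{m=1}^dw(\beta^{0,m})=\exp(\gamma\ell(w))\prod_{m=1}^dw(\beta^{1,m})\qquad\text{for every }w\in\mathcal W .
$$

*Random tables.* Choose $\theta\in(0,1]$ so that $3^{2t}(2t^2+1)\theta\le\lambda$. Let $\mu$ be uniform on $t$ distinct points of the interval
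$$
\big[1,\ \exp\big(\theta/(4|\mathcal W||\mathcal F|)\big)\big],
$$
and let $\mu_j$ be its $j$-th moment. The Vandermonde matrix of these points is invertible. There is therefore a signed measure $\nu$ on them with total mass zero and $j$-th moment $\mu_j$ for $1\le j\le t-1$. Choose $\beta_0>0$ so that $\mu\pm\beta_0\nu\ge0$, and apply Lemma 6. None of these choices depends on $k$.

A *layer with parameter $\beta$* is a random function $\xi$ on cells. To generate it, draw the hidden signs, and then draw each $\xi(e,z)$ independently from $\mu+\beta_eR(e,z)\nu$. Given the signs, the $j$-th moment of $\xi(e,z)$ is
$$
\mu_j\big(1+\beta_eR(e,z)\big),\qquad1\le j\le t-1 .
$$
For sparse data, each cell belongs to at most $t-1$ samples. Averaging first over $\xi$ and then over the signs, Lemma 5 gives
$$
\mathbb E\prod_{s=1}^N\prod_{e\in\mathcal F}\xi(e,x_e^s)=\Lambda\prod_{\mathcal C}w_{\mathcal C}(\beta). \tag{7}
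$$
Here $\Lambda$ is the product of $\mu_j$ over the occupied cells, with $j$ the number of samples in the cell. It does not depend on $\beta$.

*The two priors.* For $h\in\{0,1\}$, take independent layers $\xi^{h,m}$ with parameters $\beta^{h,m}$, and define
$$
\tilde f_h(x)=\exp\Big(h\gamma\,\sigma(x_1)\sigma(x_2)+\theta\sum_{\substack{i<j\\(i,j)\ne(1,2)}}\sigma(x_i)\sigma(x_j)\Big)\prod_{m=1}^d\prod_{e\in\mathcal F}\xi^{h,m}(e,x_e).
$$
Let $Z_h=\int\tilde f_h$ and $f_h=\tilde f_h/Z_h$.

Every realization of $f_h$ has order at most $t$ and degree at most $2t-1$. The layers contribute at most $\theta/4$ to $\|\log\tilde f_h\|_\infty$, so this norm is at most $(2t^2+1)\theta$. The sup norms of the nonconstant components therefore sum to at most $3^{2t}(2t^2+1)\theta\le\lambda$.

A strength is the norm of an orthogonal projection of $\log\tilde f_h$. Each pair other than $\{1,2\}$ thus has strength at least $8\theta/9-\theta/4\ge\theta/2$. No member of $\mathcal F$ contains $\{1,2\}$, so $\eta_{12}=h\gamma\operatorname{Var}\sigma$. With $\eta_0=\gamma/2$, every realization belongs to the required class and has the required graph.

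As the $h$-th prior, take the law of $f_h$ reweighted by $Z_h^N/\mathbb EZ_h^N$. Under this prior the data have density
$$
\frac{\mathbb E\prod_{s=1}^N\tilde f_h(x^s)}{\mathbb EZ_h^N}. \tag{8}
$$
For sparse data, (7) and Lemmas 5 and 6 show that the contribution of the layers to the numerator for $h=0$ equals their contribution for $h=1$ multiplied by
$$
\prod_{\mathcal C}\exp(\gamma\ell(w_{\mathcal C}))=\exp\Big(\gamma\sum_s\sigma(x_1^s)\sigma(x_2^s)\Big).
$$
This is exactly the factor supplied by the direct edge when $h=1$. Hence the two numerators in (8) are equal on sparse data.

The two laws of the data therefore coincide after conditioning on sparsity. By Lemma 4, each gives this event probability at least $0.9$, so their total variation distance is at most $0.1$. The two average error probabilities of any estimator sum to at least $0.9$, and one of them is at least $0.45$. ∎

### 5.6 Proof of Lemma 4

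Take a dense family of $r$ samples and a spanning tree of it. Label each tree edge by $t-1$ coordinates on which its endpoints agree. This records $(t-1)(r-1)$ equalities, and for each coordinate the recorded equalities form a forest on the samples.

The excess is the total number of edges obtained by extending these forests to spanning forests of the equality relations. We can therefore record $t-1$ further equalities while keeping every coordinate's graph a forest. For uniform samples, any such system of $(t-1)r$ equalities has probability $k^{-(t-1)r}$. Under the density bound, the probability is larger by a factor of at most $\exp(4t\lambda r)$.

There are $\binom Nr$ families, $r^{r-2}$ trees, at most $4^{t(r-1)}$ labelings, and at most $(tr^2)^{t-1}$ choices of further equalities. Since $\binom Nr r^r\le(3N)^r$, the probability that a dense family exists is at most
$$
\sum_{r\ge2}\big(CN/k^{t-1}\big)^r .
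$$
This is at most $0.1$ when $c$ is small. ∎

### 5.7 Proof of Lemma 5

*Clusters are small.* A cluster with at least $t$ members contains $t$ samples connected through shared cells. A spanning tree of them records $t(t-1)$ equalities, which form a forest in each coordinate. These samples would be a dense family.

*Separating a point from a few samples.* We claim that if $y$ differs from each of at most $t-1$ given samples, then some cell of $y$ belongs to none of them.

At most one of these samples differs from $y$ only within $\{1,2\}$. Indeed, two such samples would agree in $2t-2$ coordinates and form a dense pair. We can thus choose, for each sample, a coordinate where it differs from $y$, without choosing both $1$ and $2$. Extending the chosen coordinates to a member of $\mathcal F$ proves the claim.

Sparse data contain no repeated sample. Applying the claim to a sample and the rest of its cluster shows that each sample has a cell belonging to no other sample. The sets $\mathcal A(x^s)$ are therefore linearly independent over $\mathbb F_2$.

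*The sets $\mathcal A(x^s)$ span all even sets of occupied cells.* Suppose not. Choose a minimal family $\mathcal J$ of samples whose cells contain an even set $\mathcal A$ outside this span. We show that $\mathcal J$ is dense.

First, $\mathcal J$ is connected. Otherwise its connected components would involve disjoint hidden signs. The set $\mathcal A$ would split into even sets, one of which lies outside the span, contrary to minimality.

For $s\in\mathcal J$, let $m(s,l)$ count the members of $\mathcal J$, including $s$, whose $l$-th coordinate equals $x_l^s$. The excess of $\mathcal J$ is $\sum_s\omega(s)$, where
$$
\omega(s)=\sum_{l=1}^{2t}\Big(1-\frac1{m(s,l)}\Big).
$$
It suffices to show that $\omega(s)\ge t-1$ for every $s\in\mathcal J$, which also forces $|\mathcal J|\ge2$. Let $U=\{l:m(s,l)\ge2\}$. If $|U|\ge2t-2$, the bound is immediate. Otherwise choose a coordinate $l_0\notin U\cup\{1,2\}$.

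Evenness gives the following rule:

> If $e\sim e'$ and no other member of $\mathcal J$ agrees with $x^s$ on $e\cap e'$, then $(e,x_e^s)\in\mathcal A$ if and only if $(e',x^s_{e'})\in\mathcal A$.

Indeed, these are the only two cells of $\mathcal J$ that involve the sign $\epsilon_{e,e'}(x^s_{e\cap e'})$.

The rule applies whenever $e\cap e'\not\subseteq U$. Any type $e\not\subseteq U$ either contains $l_0$, or is one exchange away from a type containing $l_0$, by an exchange that keeps a coordinate of $e\setminus U$. All types containing $l_0$ are connected by exchanges that keep $l_0$. Consequently, the cells of $x^s$ with types $e\not\subseteq U$ are either all in $\mathcal A$ or all outside it. Adding $\mathcal A(x^s)$ to $\mathcal A$ if necessary, we may assume that they are all outside.

By minimality, $\mathcal A$ still contains a cell $(e,x_e^s)$ that belongs to no other member of $\mathcal J$. Necessarily $e\subseteq U$. For each $l\in e$, the cell of $x^s$ of type $(e\setminus\{l\})\cup\{l_0\}$ is outside $\mathcal A$. By the rule, some other member $s_l$ of $\mathcal J$ agrees with $x^s$ on $e\setminus\{l\}$. It differs from $x^s$ at $l$, since it does not have the cell $(e,x^s_e)$. The $t$ samples $s_l$ are therefore distinct. Each $l\in e$ now has $m(s,l)\ge t$, and so
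$$
\omega(s)\ge t(1-1/t)=t-1 .
$$
Thus $\mathcal J$ is dense, a contradiction.

*Factorization.* Every even set of occupied cells is now uniquely a sum $\mathcal A_I=\sum_{s\in I}\mathcal A(x^s)$ over $\mathbb F_2$. Different clusters have disjoint cells. The sum in the lemma therefore factors, with
$$
w_{\mathcal C}(\beta)=\sum_{I\subseteq\mathcal C}\chi(\mathcal A_I)\beta^{\mathcal A_I}.
$$
Linear independence gives $w_{\mathcal C}(0)=1$. Since $|\mathcal C|\le t-1$, we have $w_{\mathcal C}\in\mathcal W$.

To compute $\ell(w_{\mathcal C})$, consider a nonempty $\mathcal A_I$ with at most one cell of each type. If it has a cell of type $e$ and $e'\sim e$, evenness forces it to have a cell of type $e'$ that agrees with the first on $e\cap e'$. By the path property of $\mathcal F$, it has exactly one cell of every type, and these cells agree wherever they overlap. Hence $\mathcal A_I=\mathcal A(y)$ for some point $y$. By the separation claim, $y$ is a sample in $\mathcal C$, and by linear independence $I$ is a singleton.

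The only nonconstant monomial of $w_{\mathcal C}$ that can divide $\prod_e\beta_e$ is thus $\prod_e\beta_e$ itself. Its coefficient is $\sum_{s\in\mathcal C}\sigma(x_1^s)\sigma(x_2^s)$, and it has the same coefficient in $\log w_{\mathcal C}$. ∎

### 5.8 Proof of Lemma 6

Decrease $\beta_0$ so that every $w\in\mathcal W$ is positive on the cube $(-\beta_0,\beta_0)^{\mathcal F}$. Define the smooth map
$$
\Phi(\beta)=(\log w(\beta))_{w\in\mathcal W},
$$
and let $L$ be the linear span of its values on the cube. Put $d=\dim L\le|\mathcal W|$.

Every partial derivative of $\Phi$, of any order, lies in $L$. In particular $L$ contains $(\ell(w))_{w\in\mathcal W}$, which is the mixed derivative at zero taken once in each variable. Since $\Phi(0)=0$, the first partial derivatives at points of the cube span $L$. Choose points $\beta^{1,m}$ and coordinate vectors $v_m$, for $m\in[d]$, such that the vectors $\partial_{v_m}\Phi(\beta^{1,m})$ form a basis of $L$.

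The map
$$
(z_1,\dots,z_d)\longmapsto\sum_{m=1}^d\big[\Phi(\beta^{1,m}+z_mv_m)-\Phi(\beta^{1,m})\big]
$$
takes a neighborhood of zero in $\mathbb R^d$ into $L$, and its derivative at zero is invertible. By the inverse function theorem, its image contains $\gamma(\ell(w))_{w\in\mathcal W}$ for all sufficiently small $\gamma>0$. Take such a $\gamma\le\theta$ and a preimage $z$, set $\beta^{0,m}=\beta^{1,m}+z_mv_m$, and exponentiate. ∎

### 5.9 Two Standard Bounds

We used the following published results.

**Lemma 7** ([12]; [14, Appendix B]). *The box norm on $[k]^d$ is a seminorm for $d=1$ and a norm for $d\ge2$. For every function $R$ and cylinder product $u$ on $[k]^d$,*
$$
\Big|\int Ru\Big|\le\|R\|_{\rm box}.
$$

**Lemma 8** ([3, Theorem 3.1]). *Let $\mathcal L$ be convex, with a $(1/\alpha)$-Lipschitz gradient on a closed convex subset $\mathcal K$ of a finite-dimensional inner product space. Let $K^*$ minimize $\mathcal L$ on $\mathcal K$. After $J$ projected gradient steps of size $\alpha$ from $K\in\mathcal K$, the value exceeds $\mathcal L(K^*)$ by at most $\|K-K^*\|^2/(2\alpha J)$.*

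## 6 Discussion

For interactions of order $t$ over an alphabet of size $k$, learning the graph takes order $k^{t-1}$ samples. Both halves of the argument reflect the same structure. The rest of the model sees a table of $t$ variables only through products of functions of $t-1$ variables. Learning this part of each table is enough to explain indirect dependence, and hiding signs in it is enough to imitate an edge.

Three questions remain open. The first is whether the rate $k^{t-1}$ is attainable in polynomial time for $t\ge3$. Our optimal version evaluates the cylinder norm by enumeration, and the hard instances resemble noisy parity problems, so a computational gap is possible. The second is the joint dependence on $k$, $\eta$ and $p$, since Theorem 2 matches Theorem 1 in $k$ with the other parameters fixed. The third is the case of unbounded single-variable terms, which would allow the highly skewed symbol frequencies found in text.
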